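\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Uniform Law of Large Numbers\\ under Network Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the uniform law of large numbers (ULLN) of \citet{Sasaki2025} for network-dependent data. One chain of three inequalities leads from the definition of $\psi$-dependence to a finite-sample bound on the expected supremum, and the ULLN follows at once. No pointwise limit theorem is invoked. The tools are the classical ones behind the existing proof, but fewer steps are needed, and the bound also yields a rate of convergence for uniformly bounded Lipschitz classes.
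\end{abstract}

\section{Introduction}\label{sec:intro}

Large-sample theory for data on a single network often starts from \citet[henceforth KMS]{KMS2021}. They adapt the $\psi$-dependence of \citet{DL1999} to network distance and prove, among other results, a pointwise law of large numbers. Consistency of nonlinear estimators calls for convergence that is uniform in the parameter \citep[Section 2]{NM1994}. \citet[Theorem 1]{Sasaki2025} supplies such a uniform law of large numbers (ULLN) and bases a theory of GMM and M estimation on it.

Sasaki's proof, the only one of which I am aware, follows the standard route from pointwise to uniform convergence \citep[cf.][]{Newey1991,Andrews1992}. It assigns each parameter to a point of a finite net and splits the centered average into three terms. Two are bounded separately by equicontinuity. For the third, it imports Proposition~3.1 of KMS at every net point and then passes from the maximum of the norms to the expectation of the maximum.

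This paper replaces that argument by one calculation. Up to a Lipschitz error, the supremum is at most the Euclidean length of the vector of values on the net. The mean square of this length is a sum of covariances, and covariances are exactly what $\psi$-dependence bounds. The three-term decomposition and the intermediate limit theorem both drop out, and the maximal inequality merges with the variance computation. The outcome is an inequality valid for every $n$, which implies the ULLN in full.

I should be plain about the extent of this simplification: it shortens the argument, but it does not rest on a new principle. Finite nets are used by Sasaki and by the earlier authors cited above. Bounding a maximum by a root sum of squares is a textbook device \citep[Section 2.2]{VW1996}. The variance computation goes back to Chebyshev. For networks it is the quantitative form of Proposition~3.1 of KMS and should be credited to them; see also \citet[Theorem 2]{Leung2022}.

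Section \ref{sec:setup} lists the assumptions, Section \ref{sec:main} states the results, and Section \ref{sec:summary} reviews what the argument uses. The proofs are in the appendix.

\section{The Setup}\label{sec:setup}

I work with the five assumptions of \citet{Sasaki2025} and keep their numbering. For $g:\mathbb{R}^{v\times a}\to\mathbb{R}$, write
\[
\|g\|_{\BL}=\|g\|_\infty+\operatorname{Lip}(g),
\]
where $\operatorname{Lip}(g)$ is the Lipschitz constant. Let $L_{v,a}$ consist of the functions with $\|g\|_{\BL}<\infty$.

\subsection{Conditionally $\psi$-Dependent Processes}\label{sec:baseline}

Each node $i\in N_n=\{1,\ldots,n\}$ of a network carries a random vector $Y_{n,i}\in\mathbb{R}^v$. The network is measurable with respect to a $\sigma$-algebra $\Cn$, and $d_n(i,j)$ is its shortest-path distance. For $A,B\subset N_n$, put $Y_{n,A}=(Y_{n,i})_{i\in A}$ and $d_n(A,B)=\min_{i\in A,\,j\in B}d_n(i,j)$.

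\begin{definition}[Conditional $\psi$-Dependence; KMS, Definition 2.2]\label{def:psi}
Let $\psi_{a,b}:L_{v,a}\times L_{v,b}\to[0,\infty)$ be nonrandom, and let $\vartheta_{n,s}\ge0$ be $\Cn$-measurable with $\vartheta_{n,0}=1$. The array $\{Y_{n,i}\}$ is \emph{conditionally $\psi$-dependent} with coefficients $\{\vartheta_{n,s}\}$ if
\begin{equation}\label{eq:psi}
\bigl|\Cov\bigl(g(Y_{n,A}),h(Y_{n,B})\mid\Cn\bigr)\bigr|\le\psi_{a,b}(g,h)\,\vartheta_{n,s}
\quad\text{a.s. on }\{d_n(A,B)\ge s\}
\end{equation}
whenever $s>0$, $|A|=a$, $|B|=b$, $g\in L_{v,a}$, and $h\in L_{v,b}$.
\end{definition}

\begin{assumption}[KMS, Assumption 2.1 (a)]\label{a:psi}
Definition \ref{def:psi} holds with $\psi_{a,b}(g,h)\le C\,ab\,\|g\|_{\BL}\|h\|_{\BL}$ for some constant $C$.
\end{assumption}

Enlarging the constant if necessary, I take $C\ge1$. Next, let $\delta_n^\partial(s)$ be $1/n$ times the number of ordered pairs $(i,j)$ with $d_n(i,j)=s$.

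\begin{assumption}[KMS, Assumption 3.2]\label{a:decay}
$n^{-1}\sum_{s\ge1}\delta_n^\partial(s)\,\vartheta_{n,s}\to0$ a.s.
\end{assumption}

KMS treat $d_n$ as a metric, so this sum accounts for every pair of distinct nodes, and I read it in that way.\footnote{For a disconnected network, the sum thus includes $s=\infty$. Here $\vartheta_{n,\infty}$ is any coefficient for which \eqref{eq:psi} holds at $s=\infty$, such as $\inf_{s\in\mathbb{N}}\vartheta_{n,s}$. It can be taken to be zero if $\vartheta_{n,s}\to0$ as $s\to\infty$, or if the components are conditionally independent. The ULLN would be false if such pairs were left unrestricted. Take a network with no links, trivial $\Cn$, $\vartheta_{n,s}\equiv1$, every $Y_{n,i}$ equal to the same fair random sign, and $f(y,\theta)=\max\{-1,\min\{y,1\}\}$. The sum over finite $s$ vanishes, yet the centered average has absolute value one.}
Grouping pairs by distance gives
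\begin{equation}\label{eq:rho}
\rho_n:=\frac1{n^2}\sum_{i,j\in N_n}\vartheta_{n,d_n(i,j)}
=\frac1n+\frac1n\sum_{s\ge1}\delta_n^\partial(s)\,\vartheta_{n,s}.
\end{equation}
Assumption \ref{a:decay} therefore says that $\rho_n\to0$ a.s.

\subsection{Function Classes}\label{sec:family}

Consider measurable functions $f(\cdot,\theta):\mathbb{R}^v\to\mathbb{R}$ indexed by $\theta\in\Theta$.

\begin{assumption}[Compactness]\label{a:compact}
$\Theta$ is a compact subset of $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Function Class]\label{a:function}
$K(\theta):=\|f(\cdot,\theta)\|_{\BL}$ is finite for every $\theta\in\Theta$.
\end{assumption}

This is part (ii) of Sasaki's Assumption 4. I omit part (i), a conditional moment bound, because bounded functions satisfy it automatically. The function $K$ need not be bounded on $\Theta$.

\begin{assumption}[Uniform Equicontinuity]\label{a:equi}
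For some constant $\overline L$, the map $\theta\mapsto f(y,\theta)$ is $\overline L$-Lipschitz whenever $y$ lies in the support of some $Y_{n,i}$.
\end{assumption}

The objects of interest are the centered average and its supremum,
\[
Z_n(\theta)=\frac1n\sum_{i\in N_n}\Bigl[f(Y_{n,i},\theta)-E\bigl(f(Y_{n,i},\theta)\mid\Cn\bigr)\Bigr]
\quad\text{and}\quad
M_n=\sup_{\theta\in\Theta}|Z_n(\theta)|.
\]
As usual, the conditional means are integrals against a regular conditional distribution of $Y_{n,i}$ given $\Cn$.\footnote{A version must be fixed for the supremum to make sense. This one is a.s.\ continuous in $\theta$ by Assumption \ref{a:equi}, so $M_n$ is a.s.\ a supremum over a countable dense set. Any other a.s.\ continuous version gives the same $M_n$ a.s.}

\section{Uniform Law of Large Numbers}\label{sec:main}

Call a nonrandom set $T\subset\Theta$ a \emph{$\delta$-net} if every point of $\Theta$ is within distance $\delta$ of some point of $T$.

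\begin{theorem}[Uniform Law of Large Numbers]\label{theorem:main}
Let Assumptions \ref{a:psi}--\ref{a:equi} hold. For every $n$, every $\delta>0$, and every finite $\delta$-net $T$,
\begin{equation}\label{eq:bound}
E[M_n\mid\Cn]\le2\overline L\delta+\Bigl(C\rho_n\sum_{t\in T}K(t)^2\Bigr)^{1/2}\quad\text{a.s.}
\end{equation}
Consequently, $E[M_n\mid\Cn]\to0$ a.s.
\end{theorem}

The last assertion is Theorem 1 of \citet{Sasaki2025}. Inequality \eqref{eq:bound} adds that the network matters only through the single number $\rho_n$. Since it holds at every sample size, the net may be refined as $n$ grows. This gives a rate when $K$ is bounded.

\begin{corollary}[Rate of Convergence]\label{cor:rate}
Let Assumptions \ref{a:psi}--\ref{a:equi} hold, with $\Theta\subset[-R,R]^d$ for some $R>0$ and $\overline K:=\sup_{\theta\in\Theta}K(\theta)<\infty$. Then, a.s.\ on $\{\rho_n\le1\}$,
\[
E[M_n\mid\Cn]\le\bigl(4\overline LR\sqrt d+2^{d/2}\,\overline K\sqrt C\bigr)\,\rho_n^{1/(d+2)}.
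\]
\end{corollary}

\section{Summary and Discussions}\label{sec:summary}

This paper derives the ULLN of \citet{Sasaki2025} from the Lipschitz condition, Jensen's inequality, and the covariance bound that defines $\psi$-dependence. The ULLN itself is due to Sasaki, and the framework to KMS.

The calculation also shows which parts of the assumptions matter. Assumption \ref{a:psi} is used only for pairs of single nodes. Assumption \ref{a:compact} serves only to provide finite nets, so Theorem \ref{theorem:main} holds for any totally bounded metric space $\Theta$. Assumption \ref{a:decay} plays no part in \eqref{eq:bound}. In particular, if it holds only in probability, then $E[M_n\mid\Cn]\to0$ in probability.

\appendix
\section*{Appendix}

Theorem \ref{theorem:main} is proved in Appendix \ref{sec:theorem:main}, and Corollary \ref{cor:rate} in Appendix \ref{sec:cor:rate}. Neither proof relies on a result from the references.

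\section{Proofs}

\subsection{Proof of Theorem \ref{theorem:main}}\label{sec:theorem:main}

\begin{proof}
Almost surely, the support of $Y_{n,i}$ contains $Y_{n,i}$ and has conditional probability one. Averaging preserves the Lipschitz bound of Assumption \ref{a:equi}, so $Z_n$ is a.s.\ $2\overline L$-Lipschitz and $M_n\le2\overline L\delta+\max_{t\in T}|Z_n(t)|$. Hence, a.s.,
\begin{align*}
E[M_n\mid\Cn]-2\overline L\delta
&\le E\Bigl[\Bigl(\sum_{t\in T}Z_n(t)^2\Bigr)^{1/2}\Bigm|\Cn\Bigr]\\
&\le\Bigl(\sum_{t\in T}\frac1{n^2}\sum_{i,j\in N_n}\Cov\bigl(f(Y_{n,i},t),f(Y_{n,j},t)\mid\Cn\bigr)\Bigr)^{1/2}\\
&\le\Bigl(C\rho_n\sum_{t\in T}K(t)^2\Bigr)^{1/2}.
\end{align*}
The second line is Jensen's inequality with the squares expanded. The third holds by \eqref{eq:rho}, because each covariance is at most $CK(t)^2\vartheta_{n,d_n(i,j)}$. For $i\ne j$, this is Assumption \ref{a:psi} with $A=\{i\}$ and $B=\{j\}$, applied on each event $\{d_n(i,j)=s\}$. For $i=j$, the variance is at most $K(t)^2$, while $C\vartheta_{n,0}\ge1$. This proves \eqref{eq:bound}.

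By compactness, a finite $(1/m)$-net exists for each $m\in\mathbb{N}$. Since $\rho_n\to0$ a.s., \eqref{eq:bound} shows that, outside one null set, $\limsup_nE[M_n\mid\Cn]\le2\overline L/m$ for all $m$. The limit is therefore zero.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}\label{sec:cor:rate}

\begin{proof}
Cut $[-R,R]^d$ into $m^d$ congruent cubes, and pick one point of $\Theta$ from each cube that meets $\Theta$. These points form a $(2R\sqrt d/m)$-net. By \eqref{eq:bound}, outside one null set,
\[
E[M_n\mid\Cn]\le\frac{4\overline LR\sqrt d}{m}+\overline K\,\bigl(C\rho_nm^d\bigr)^{1/2}
\quad\text{for all }m\in\mathbb{N}.
\]
Thus $m$ may be chosen to depend on $\rho_n$, which is positive by \eqref{eq:rho}. On $\{\rho_n\le1\}$, the choice $m=\lceil\rho_n^{-1/(d+2)}\rceil$ satisfies $\rho_n^{-1/(d+2)}\le m\le2\rho_n^{-1/(d+2)}$. Substituting these bounds gives the claim.
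\end{proof}

\end{document}
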